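# Satisficing Paths and Symmetry: The Permutation Groups That Force Generalized Weak Acyclicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite game is *generalized weakly acyclic* (a GenWAG) if a pure Nash equilibrium can be reached from every action profile by revisions in which best-responding players keep their actions. This is known to hold in fully symmetric games with a pure equilibrium, and in two-player games with a strict one. We determine exactly how far these results extend to games invariant under a group $G$ of permutations of the players, with action labels held fixed and no bound on the number of actions. Every $G$-symmetric game with a pure equilibrium is a GenWAG if and only if $G$ is an iterated wreath product of symmetric groups. If the equilibrium is strict, the only further possibility is to exempt one player from the symmetry. If best responses are unique, one more family appears: it is necessary and sufficient that $G$ contain such a product, on all players or on all but one, where the innermost factor may now be an alternating group of degree at least four. For every other group on $n$ players we construct a counterexample with at most $n+4$ actions per player.

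## 1. Introduction

This paper asks how much symmetry a game must have before "win-stay, lose-shift" revision is certain to find a pure Nash equilibrium whenever one exists. Yongacoglu et al. (2024b) introduced *generalized weakly acyclic games* (GenWAGs), in which every pure action profile is joined to a pure equilibrium by a *satisficing path*. Along such a path, players who are best responding stay put and the others may move arbitrarily. They proved that GenWAGs are precisely the games in which random search by the unsatisfied players converges to equilibrium from every initial profile.

Two of their sufficient conditions require no knowledge of the equilibria of subgames. First, a two-player game is a GenWAG if it has a pure equilibrium that is strict for one player (Yongacoglu et al., 2024b, Section 5.1). Second, a game invariant under *all* permutations of the players is a GenWAG if it has a pure equilibrium (Yongacoglu et al., 2024b, Section 6.2, following Yongacoglu et al., 2023, Theorem 3.6). In the other direction, they give a two-player counterexample with indifference and a three-player counterexample with a strict equilibrium.

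Many multi-agent systems have some symmetry without being fully symmetric. Agents may sit on a ring, form several populations, respond to a single leader, or be organized into interchangeable teams. Such weaker notions of symmetry are surveyed by Ham (2013), and Plan (2023) shows that many familiar properties of symmetric games survive when the game merely looks the same to every player. We show that generalized weak acyclicity behaves differently. It is forced by a hierarchy of interchangeable teams of interchangeable players. It is not forced by rotational symmetry among three or more players, or by symmetry within each of two populations of size at least two.

Our positive results start from the imitation argument of Yongacoglu et al. (2023), in which players copy one another until all use the same strategy. One of our constructions adapts the three-player traps of Hart and Mas-Colell (2006) and Yongacoglu et al. (2024b, Figure 5). Related persistent cycles for better responses appear in Takahashi and Yamamori (2002) and Fabrikant et al. (2013). Hart and Mas-Colell (2006) also proved convergence of random search in two-player games with unique best responses and a pure equilibrium.

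The question concerns pure strategies and the worst case. In mixed strategies, satisficing paths to equilibrium always exist (Yongacoglu et al., 2024a), and typical many-player games with a pure equilibrium are already weakly acyclic (Johnston et al., 2023). To our knowledge, partial symmetry has not previously been studied in connection with satisficing paths.

**Contributions.**

(i) Theorem 4 classifies the groups of player permutations that force generalized weak acyclicity, for every number of players. It treats games with a pure equilibrium, games with a strict pure equilibrium, and games with unique best responses and a pure equilibrium.

(ii) Theorem 6 contains both the two-player condition and the symmetric condition. Under hierarchical symmetry, if a pure equilibrium exists then one can be reached in $n$ steps, and this bound is attained.

(iii) Theorem 10 shows that, when best responses are unique and a pure equilibrium exists, the innermost teams need only be invariant under even permutations, provided they have at least four members. The statement fails for teams of three, and it fails if ties are allowed.

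(iv) Sections 4 and 5 give counterexamples for all remaining groups. Section 6 carries the classification over to deterministic stationary policies in discounted stochastic games.

## 2. Normal-Form Games with Symmetry

### 2.1 Satisficing Paths

A finite game $\Gamma=(n,\mathbf A,\mathbf r)$ has players $[n]=\{1,\dots,n\}$, action profiles $\mathbf A=\mathbb A^1\times\dots\times\mathbb A^n$, and rewards $r^i:\mathbf A\to\mathbb R$. Player $i$ is *satisfied* at $\mathbf a=(a^i,\mathbf a^{-i})$ if $a^i$ maximizes $r^i(\cdot,\mathbf a^{-i})$. An *equilibrium* is a pure profile at which everyone is satisfied. It is *strict* if each player's action is that player's only best response.

We call $\Gamma$ *generic* if every player has exactly one best response to each pure profile of the others. All equilibria of a generic game are strict.

**Definition 1** (Yongacoglu et al., 2024b, Section 3.2). A *satisficing path* is a sequence of profiles $\mathbf a_0,\mathbf a_1,\dots$ such that $a^i_{t+1}=a^i_t$ whenever $i$ is satisfied at $\mathbf a_t$. A game is a *GenWAG* if from every profile some satisficing path leads to an equilibrium.

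Several unsatisfied players may move in the same step. A *trap* is a nonempty set of profiles that contains no equilibrium and that no satisficing path can leave. A game with a trap is not a GenWAG.

**Notation.** An *$i$-line* is a pair $\ell=(i,\mathbf a^{-i})$, which we also regard as the set of profiles $\{(z,\mathbf a^{-i}):z\in\mathbb A^i\}$. The symmetric and alternating groups are $S_n$ and $A_n$. For $D\subseteq[n]$, $\mathrm{Alt}(D)$ is the group of even permutations that fix every player outside $D$. A permutation $\sigma$ acts on profiles by $(\sigma\mathbf a)^{\sigma(i)}=a^i$, and it maps $i$-lines to $\sigma(i)$-lines.

**Definition 2.** Let $G\le S_n$. A game is *$G$-symmetric* if $\mathbb A^{\sigma(i)}=\mathbb A^i$ and
$$r^{\sigma(i)}(\sigma\mathbf a)=r^i(\mathbf a)\qquad\text{for all }\sigma\in G,\ i\in[n],\ \mathbf a\in\mathbf A .$$

In such a game, the lines $\ell$ and $\sigma\ell$ have the same best responses. In particular,
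$$\text{if }\sigma\in G,\ \sigma\mathbf a=\mathbf a,\text{ and }i\text{ is unsatisfied at }\mathbf a,\text{ then so is }\sigma(i).\tag{1}$$

Symmetry never forces a tie between two different actions of a player. Hence, for fixed action sets, generic games form an open set of full measure in the vector space of $G$-symmetric games.

### 2.2 Tree Groups and the Classification

Let $X$ be a permutation group on a finite set $B$. The *wreath product* $X\wr S_k$ acts on $k$ copies of $B$, that is, on $B\times[k]$. It is generated by $X$ acting on each copy separately, together with the permutations of the copies. Its order is $|X|^k\,k!$.

**Definition 3.** Up to a renaming of the points, consider the groups
$$(\cdots((X\wr S_{k_1})\wr S_{k_2})\cdots)\wr S_{k_d},\qquad d\ge0,\quad k_1,\dots,k_d\ge2.\tag{2}$$
Such a group is a *tree group* if $X$ is the trivial group on one point. It is an *alternating tree group* if $X=A_k$ on $k\ge4$ points.

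A subgroup of $S_n$ is an (alternating) tree group *without a leader* if it is such a group on all $n$ players. It is one *with a leader* if it fixes one player, the *leader*, and acts as such a group on the other $n-1$. Unless a leader is mentioned, there is none. All players other than a leader are called *followers*.

A tree group is the automorphism group of a rooted tree in which all vertices of a level have the same number of children, acting on the leaves. For example, $S_n$ is a tree group, and $S_b\wr S_m$ describes $m$ interchangeable teams of $b$ interchangeable players. The trivial group on two players is a tree group with a leader.

**Theorem 4.** *Let $n\ge2$ and $G\le S_n$.*

*(a) Every $G$-symmetric game with an equilibrium is a GenWAG if and only if $G$ is a tree group without a leader.*

*(b) Every $G$-symmetric game with a strict equilibrium is a GenWAG if and only if $G$ is a tree group, with or without a leader.*

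*(c) Every generic $G$-symmetric game with an equilibrium is a GenWAG if and only if $G$ contains a tree group or an alternating tree group, with or without a leader.*

*In each part, if the condition on $G$ fails, then there is a counterexample with rewards in $\{0,1\}$ and at most $n+4$ actions per player.*

Sufficiency is proved in Section 3, and necessity in Sections 4 and 5.

## 3. Sufficient Conditions

### 3.1 Twins and Rank

Throughout this section, $\Gamma$ is $H$-symmetric, where $H$ acts on the followers as in (2) and there is at most one leader. The followers share an action set $\mathbb A$. The copies of the set on which $X$ acts are called *cells*. For a tree group, a cell is a single player.

A *configuration of height $0$* assigns actions to the players of one cell. A *configuration of height $h\geq 1$* is a tuple $x=(x_1,\dots,x_{k_h})$ of configurations of height $h-1$. Its cells are the pairs $(c,j)$, where $c$ is a cell of $x_j$. The followers' actions form a configuration of height $d$. A configuration, or a cell of it, is *constant* if all its players use the same action.

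We define the *twins* of a cell recursively. At height $0$, the only cell is its own twin. In $x=(x_1,\dots,x_{k_h})$, the twins of $(c,j)$ are the cells $(c',l)$ such that $x_l=x_j$ and $c'$ is a twin of $c$ in $x_j$. In a constant configuration all cells are twins.

For any two twins, some element of $H$ fixes the profile and maps the first twin onto the second, preserving positions within the cell. This follows by induction: first map $c$ to $c'$ inside copy $j$, and then exchange copies $j$ and $l$. By (1),
$$\text{twin cells carry the same actions and have unsatisfied players in the same positions.}\tag{3}$$

Let $\varphi$ be a strictly increasing map from the positive integers to themselves. The *rank* $\rho(x)$ of a configuration of height $0$ is its number of distinct actions. At greater heights, put
$$\rho(x)=\sum_{y\in\{x_1,\dots,x_{k_h}\}}\varphi(\rho(y)).$$
The sum runs over a set, so repeated entries are counted once.

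**Lemma 5.** *Let $c$ be a cell of a configuration $x$.*

*(i) If $c$ is constant and $x$ is not, then $\rho$ can be lowered by changing actions only in the twins of $c$.*

*(ii) Let $\varphi(t)=(n+1)^t$. Any change that is confined to the twins of $c$, and lowers the number of distinct actions in each of them, lowers $\rho$.*

**Proof.** We use induction on the height. At height $0$, (i) is vacuous and (ii) is immediate. At a greater height, let $c$ lie in the entry $x_j$.

(i) Suppose $x_j$ is constant. Then all cells of all entries equal to $x_j$ are twins of $c$. Since $x$ is not constant, it has an entry $y\ne x_j$. Overwriting each copy of $x_j$ with $y$ deletes a term from the sum.

If $x_j$ is not constant, induction gives a configuration $y$ of smaller rank that differs from $x_j$ only in twins of $c$. Overwriting each copy of $x_j$ with $y$ either deletes the term of $x_j$ or replaces it with a smaller one.

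(ii) By induction, each entry equal to $x_j$ is replaced by an entry of smaller rank. There are at most $n$ such entries, and the others are unchanged. The sum loses $(n+1)^{\rho(x_j)}$ and gains at most $n(n+1)^{\rho(x_j)-1}$. $\diamond$

In part (ii), the twins need not be changed in the same way. This freedom is needed in Section 3.3.

### 3.2 A Sufficient Condition for Tree Groups

**Theorem 6.** *Let $\Gamma$ be $H$-symmetric, with an equilibrium $\mathbf a_\star$.*

*(i) If $H$ is a tree group without a leader, then from every profile a satisficing path reaches an equilibrium in at most $n$ steps.*

*(ii) If $H$ is a tree group with a leader, and the leader has a unique best response at $\mathbf a_\star$, then the same holds with $2n-1$ steps.*

**Proof.** Let $N$ be the number of followers and take $\varphi(t)=t$. The rank of the followers' configuration then lies between $1$ and $N$. Every cell is a single player and is therefore constant. At a profile that is not an equilibrium, we proceed as follows.

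*Case 1: some follower is unsatisfied, and the followers' configuration is not constant.* By (3), all twins of this follower are unsatisfied. By Lemma 5(i), they can lower the rank in one step.

*Case 2: some follower is unsatisfied, and the followers' configuration is constant.* All followers are unsatisfied, and they move to their actions in $\mathbf a_\star$. If there is a leader and it is not playing its action in $\mathbf a_\star$, it is now unsatisfied and moves there. The path ends at $\mathbf a_\star$.

*Case 3: only the leader is unsatisfied.* The leader moves to a best response. The rank is unchanged, and the new profile is an equilibrium or falls under Case 1 or Case 2.

Case 1 occurs at most $N-1$ times and Case 2 at most once. Without a leader this gives at most $N=n$ steps. With a leader it gives at most $2N+1=2n-1$ steps. $\diamond$

Part (i) with $H=S_n$ recovers the known condition for symmetric games, and part (ii) with $n=2$ recovers the known condition for two-player games.

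**Example 7.** The bound in (i) is attained for every tree group. Take the actions $1,\dots,n,\star$. A player receives reward $1$ for playing $\star$, and also for playing $t\ge2$ when another player plays $t-1$. All other rewards are $0$. This game is $S_n$-symmetric. A player using the smallest number present is unsatisfied, so the only equilibrium is $(\star,\dots,\star)$.

Start from $(1,2,\dots,n)$. Player $i\ge2$ cannot make its first move until a step after the first move of player $i-1$. Hence $n$ steps are needed.

### 3.3 A Sufficient Condition for Generic Games

Under even permutations alone, two players with the same action need not be unsatisfied together, and imitation can stall. Unique best responses supply a substitute.

Call a subset of a finite product set *line-closed* if it contains every axis-parallel line that it meets in at least two points. In a generic game, every trap is line-closed. Indeed, player $i$ is unsatisfied at one of any two distinct points of an $i$-line, and from there can move anywhere on that line.

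The next lemma is a discrete analogue of the irreducibility of affine space.

**Lemma 8.** *Let $|\mathbb A|\ge3$ and $m\geq 0$. If $Z_1,Z_2\subseteq\mathbb A^m$ are line-closed and $Z_1\cup Z_2=\mathbb A^m$, then one of them equals $\mathbb A^m$.*

**Proof.** The case $m=0$ is clear. For $m\ge1$, induction shows that each slice $\mathbb A^{m-1}\times\{z\}$ is contained in $Z_1$ or in $Z_2$. There are at least three slices, so two of them lie in the same set. That set meets every line in the last direction twice, and so equals $\mathbb A^m$. $\diamond$

**Lemma 9.** *Let $\Gamma$ be generic and $\mathrm{Alt}(Q)$-symmetric, where $Q=\{p_0,p_1,p_2,p_3\}$ is a set of four players. Let $T$ be an $\mathrm{Alt}(Q)$-invariant trap. Fix the actions outside $Q$, and write profiles as quadruples. Suppose that $\alpha_1,\alpha_2,\alpha_3$ are distinct actions and that $(z,\alpha_1,\alpha_2,\alpha_3)\in T$ for every $z$. Then $T$ contains $(\alpha_1,\alpha_1,\alpha_2,\alpha_2)$ or $(\alpha_1,\alpha_1,\alpha_3,\alpha_3)$.*

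**Proof.** If a quadruple has a repeated entry, each of its rearrangements is produced by an even permutation. Its membership in $T$ therefore depends only on its multiset of entries, which we write as a word. For the same reason, a player of $Q$ who faces the actions $u,u,w$ within $Q$ has a best response that depends only on $u$ and $w$.

Let $\beta^+$ be the best response of $p_0$ on the line $\ell=(\cdot,\alpha_1,\alpha_2,\alpha_3)$. For $j=1,2,3$, the $p_j$-line through $(\alpha_j,\alpha_1,\alpha_2,\alpha_3)$ is the image of $\ell$ under the transposition $(p_0\,p_j)$. Any two of these three lines differ by an even permutation, so they share a best response $\beta^-$.

Choose $j$ with $\alpha_j\notin\{\beta^+,\beta^-\}$. Write $y=\alpha_j$, and let $u,w$ be the other two of the three actions. At $(y,\alpha_1,\alpha_2,\alpha_3)\in T$, both players using $y$ are unsatisfied. Hence $uuww\in T$ and $uuuw\in T$.

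Let $\beta$ be the best response to $u,u,w$.

*Case 1: $\beta\ne w$.* At $uuww$, both players using $w$ are unsatisfied. They can move to $y$, so $uuyy\in T$.

*Case 2: $\beta=w$.* At $uuuw$, all three players using $u$ are unsatisfied. They can move to $w,y,y$, so $wwyy\in T$.

Thus $T$ contains at least two of the three words $\alpha_1\alpha_1\alpha_2\alpha_2$, $\alpha_1\alpha_1\alpha_3\alpha_3$ and $\alpha_2\alpha_2\alpha_3\alpha_3$. In particular, it contains one of the first two. $\diamond$

The moves in this proof depend on the actions outside $Q$, so we cannot simply make them in several cells at once. Lemma 8 removes this dependence.

**Theorem 10.** *Let $H$ be an alternating tree group, with or without a leader. Every generic $H$-symmetric game with an equilibrium is a GenWAG.*

**Proof.** Let $T$ be the set of profiles from which no satisficing path reaches an equilibrium, and suppose $T\ne\varnothing$. Then $T$ is an $H$-invariant trap, and it is line-closed.

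Take $\varphi(t)=(n+1)^t$, and choose $\mathbf a\in T$ for which the followers' configuration has minimal rank. If only the leader is unsatisfied, let it best respond. This keeps the profile in $T$ and preserves the rank. We may thus assume that some follower $v$ is unsatisfied.

Let $c$ be the cell of $v$, which has $k\ge4$ players, and let $c_1,\dots,c_s$ be its twins. In each of three cases we reach a contradiction.

*Case 1: $c$ is constant.* Since $A_k$ is transitive, (1) and (3) show that all players of $c_1,\dots,c_s$ are unsatisfied. If the followers' configuration is constant, an equilibrium is reachable as in Case 2 of Theorem 6. Otherwise, Lemma 5(i) gives a profile in $T$ of smaller rank.

*Case 2: $c$ is not constant, and two players of $c\setminus\{v\}$ use the same action.* Let $\tau$ be the transposition of those two players. If another player $v'\in c$ uses the same action as $v$, then $(v\,v')\circ\tau$ is even, fixes $\mathbf a$, and maps $v$ to $v'$. By (1), all players of $c$ using the action $a^v$ are unsatisfied.

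Let them switch to another action already present in $c$, and do the same in every twin. By (3) this is a satisficing step, and by Lemma 5(ii) it lowers the rank.

*Case 3: the players of $c\setminus\{v\}$ use pairwise distinct actions.* Choose three of these players, with actions $\alpha_1,\alpha_2,\alpha_3$. In the twin $c_t$, let $v_t$ be the player in the position of $v$. Let $Q_t$ consist of $v_t$ and the players in the three chosen positions, and note that $\mathrm{Alt}(Q_t)\le H$. Put
$$q_1=(\alpha_1,\alpha_1,\alpha_2,\alpha_2),\qquad q_2=(\alpha_1,\alpha_1,\alpha_3,\alpha_3).$$

We claim the following for $t=0,\dots,s$. Each of $Q_1,\dots,Q_t$ can be assigned one of $q_1,q_2$ in such a way that the resulting profile lies in $T$ for *all* actions of $v_{t+1},\dots,v_s$, when the remaining players act as in $\mathbf a$.

For $t=0$ this holds because $v_1,\dots,v_s$ are all unsatisfied at $\mathbf a$. Assume it for $t-1$, and keep the assignments already made. For $e=1,2$, let $Z_e\subseteq\mathbb A^{s-t}$ be the set of action tuples of $v_{t+1},\dots,v_s$ for which assigning $q_e$ to $Q_t$ gives a profile in $T$.

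Both sets are line-closed, because $T$ is. Lemma 9, applied to $Q_t$ for each tuple separately, gives $Z_1\cup Z_2=\mathbb A^{s-t}$. Since $|\mathbb A|\ge3$, Lemma 8 gives $Z_e=\mathbb A^{s-t}$ for some $e$. This proves the claim for $t$.

Taking $t=s$, we obtain a profile in $T$ that differs from $\mathbf a$ only in $c_1,\dots,c_s$. Each of these cells now has $k-2$ distinct actions, whereas it had at least $k-1$. By Lemma 5(ii), the rank is smaller. $\diamond$

## 4. Counterexamples

A *counterexample for $G$* is a $G$-symmetric game that has an equilibrium and is not a GenWAG. We call it *strict* if it has a strict equilibrium. Generic counterexamples are strict. They also persist under small $G$-symmetric perturbations of the rewards, since these leave all best responses unchanged.

The next lemma lets us specify best responses only on lines that meet the intended trap.

**Lemma 11.** *Let all players have the same action set, with a distinguished action $\star$. Let $T$ be a nonempty set of profiles, and let $f$ assign an action to each line meeting $T$. For $\mathbf a\in T$, put $U(\mathbf a)=\{i:a^i\ne f(i,\mathbf a^{-i})\}$. Assume that:*

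*(T1) $f(\sigma\ell)=f(\ell)$ whenever $\sigma\in G$ and both $\ell$ and $\sigma\ell$ meet $T$;*

*(T2) for each $\mathbf a\in T$, the set $U(\mathbf a)$ is nonempty, and every profile agreeing with $\mathbf a$ outside $U(\mathbf a)$ lies in $T$;*

*(T3) each profile in $T$ has at least two entries different from $\star$.*

*Then $G$ has a generic counterexample on this action set, with rewards in $\{0,1\}$.*

**Proof.** By (T1), $f$ extends $G$-invariantly to all images of lines meeting $T$. Set $f=\star$ on every remaining line. Let $r^i(\mathbf a)=1$ if $a^i=f(i,\mathbf a^{-i})$, and $r^i(\mathbf a)=0$ otherwise. This game is generic and $G$-symmetric, and $T$ is a trap by (T2). By (T3), no line through $(\star,\dots,\star)$ is the image of a line meeting $T$. Hence $(\star,\dots,\star)$ is an equilibrium. $\diamond$

We also need a symmetric rule under which a set of players can never settle. Identify an action set of size $K\ge3$ with $\{0,\dots,K-1\}$. For a nonempty list $M$ of actions, put
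$$g(M)=(1+\max M)\bmod K .$$

**Lemma 12.** *For $b\ge2$, no tuple $x=(x^1,\dots,x^b)$ satisfies $x^i=g(x^{-i})$ for all $i$.*

**Proof.** Suppose $x$ does, and let $x^i$ be a largest entry. Every other entry equals $(x^i+1)\bmod K$. By maximality, $x^i=K-1$ and all other entries are $0$. Then $g(x^{-i})=1\ne K-1$. $\diamond$

### 4.1 Intransitive Groups

**Proposition 13.** *(i) If $G$ preserves a set $D$ with $2\le|D|\le n-2$, then $G$ has a generic counterexample.*

*(ii) If $G$ fixes a player and $n\geq2$, then $G$ has a counterexample.*

**Proof.** (i) Use the actions $\{0,1,2\}$, with $\star=2$. Let $T$ consist of the profiles in which everyone outside $D$ plays $0$. On lines meeting $T$, let $f=0$ for players outside $D$. For a player in $D$, let $f$ be $g$ applied to the actions of the other players in $D$. Conditions (T1) and (T3) are clear, and (T2) follows from Lemma 12.

(ii) For $n=2$ the group is trivial. Yongacoglu et al. (2024b, Figure 3) give a $3\times3$ game with rewards in $\{0,1\}$ that has an equilibrium and is not a GenWAG.

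For $n\ge3$, suppose $G$ fixes player $n$. Use the actions $\{0,1,2\}$ and let $r^n\equiv0$. When $a^n=0$, each other player receives $1$ for playing $0$. When $a^n\ne0$, each player $i<n$ receives $1$ for playing $g((a^j)_{j\ne i,n})$. All other rewards are $0$. The profile $(0,\dots,0)$ is an equilibrium. Player $n$ is always satisfied, so $\{\mathbf a:a^n=1\}$ is a trap by Lemma 12. $\diamond$

### 4.2 Partitions without Swaps

Suppose $G$ preserves a partition of $[n]$ into *blocks*, which it may permute. A *swap* is an involution in $G$ that exchanges two blocks and fixes every player outside them. For the partition into singletons, the swaps are the transpositions in $G$.

In the next construction, one block is free and never settles, while all other blocks are satisfied. The difficulty is that the free block may copy a satisfied one. In the absence of swaps, the rewards can still tell the two apart.

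**Proposition 14.** *Suppose $G$ preserves a partition into $m\ge2$ blocks $B_1,\dots,B_m$ of size $b\ge2$ and contains no swap. Then $G$ has a generic counterexample.*

**Proof.** The actions are $\star$ and a distinct *label* for each player outside $B_1$. There are $n-b+1\ge3$ of them. Let $T_0$ be the set of profiles in which each player outside $B_1$ plays its own label, and let $T=\bigcup_{\sigma\in G}\sigma T_0$.

*Step 1: if $\mathbf a\in T_0$, $\sigma\in G$ and $\sigma\mathbf a=\mathbf a$, then $\sigma B_1=B_1$.* Suppose instead that, say, $\sigma B_1=B_2$. The players outside $B_1$ use distinct actions. Hence every block other than $B_1$ is either fixed pointwise or mapped onto $B_1$. It follows that $\sigma B_2=B_1$ and that $B_3,\dots,B_m$ are fixed pointwise.

For $p\in B_2$, the player $\sigma^2(p)$ lies in $B_2$ and uses the same label as $p$, so $\sigma^2(p)=p$. Then $\sigma^2$ is also the identity on $B_1=\sigma B_2$. Thus $\sigma$ is a swap, a contradiction.

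*Step 2: the free block.* From each $G$-orbit in $T$, choose a representative $\mathbf a_0\in T_0$, and put $F(\sigma\mathbf a_0)=\sigma B_1$. By Step 1 this is well defined. For every $\mathbf a\in T$:

- $F(\sigma\mathbf a)=\sigma F(\mathbf a)$ for all $\sigma\in G$;
- changing actions inside $F(\mathbf a)$ keeps the profile in $T$;
- each block other than $F(\mathbf a)$ displays, in some order, exactly the labels of one of $B_2,\dots,B_m$.

*Step 3: best responses.* Say that $\mathbf a\in T$ *pins* the $i$-line through it if $i\notin F(\mathbf a)$. In that case, the other $b-1\ge1$ players in the block of $i$ display all but one of the labels of some $B_t$, and $a^i$ is the missing label. So a line is pinned by at most one profile.

On an $i$-line pinned by $\mathbf a$, let $f=a^i$. On any other $i$-line meeting $T$, let $f$ be $g$ applied to the actions of the other players in the block of $i$. Conditions (T1) and (T3) hold by construction.

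For (T2), let $\mathbf a\in T$. We have $U(\mathbf a)\subseteq F(\mathbf a)$, so it remains to show that $U(\mathbf a)\ne\varnothing$. Suppose that for some $i\in F(\mathbf a)$ the $i$-line through $\mathbf a$ is pinned. The pinning profile is not $\mathbf a$, so $i\in U(\mathbf a)$. If there is no such $i$, then $f$ is given by $g$ for every player of $F(\mathbf a)$, and Lemma 12 applies. $\diamond$

### 4.3 Groups without Transpositions

We now place the three-player cycle mentioned in the introduction inside a $G$-symmetric game. We give the players private actions, so that profiles in the trap have almost no symmetry.

**Proposition 15.** *Let $n\ge3$, and suppose $G$ contains no transposition.*

*(i) $G$ has a strict counterexample.*

*(ii) If $G$ also contains no $3$-cycle, then $G$ has a generic counterexample.*

**Proof.** Each player $i\le3$ *owns* two actions $0_i,1_i$, and each player $i\ge4$ owns one action $0_i$. Together with $\star$, these form a common action set of size $n+4$.

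Consider the following six lines, on which every player $i\ge4$ plays $0_i$. We show the first three coordinates, where $0$ or $1$ in position $i$ stands for $0_i$ or $1_i$. The dot ranges over all $n+4$ actions.
$$L_1=(1,\cdot,0),\quad L_2=(\cdot,1,0),\quad L_3=(0,1,\cdot),$$
$$L_4=(0,\cdot,1),\quad L_5=(\cdot,0,1),\quad L_6=(1,0,\cdot).$$
With indices modulo $6$, consecutive lines meet in one point, and all other pairs are disjoint. Let $T$ be the union of the six lines. Each $\mathbf a\in T$ lies in exactly one set $L_t\setminus L_{t+1}$. Its *mover* $\mu(\mathbf a)$ is the player whose action varies along that $L_t$. Note that
$$\text{in each profile of }T,\text{ at most one player uses an action that it does not own.}\tag{4}$$

(i) Suppose $\sigma\mathbf a=\mathbf a'$, with $\sigma\in G$ and $\mathbf a,\mathbf a'\in T$. If $p$ owns its action in $\mathbf a$ and $\sigma(p)$ owns its action in $\mathbf a'$, then $\sigma(p)=p$. By (4), $\sigma$ moves at most two players, so it is the identity. Hence $\mu(\sigma\mathbf a)=\sigma(\mu(\mathbf a))$ is a well-defined extension of $\mu$ to $\widehat T=\bigcup_{\sigma\in G}\sigma T$.

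Let $r^i(\mathbf a)=1$ if $\mathbf a\in\widehat T$ and $i\ne\mu(\mathbf a)$, or if $\mathbf a=(\star,\dots,\star)$. Let all other rewards be $0$. This game is $G$-symmetric.

At a profile in $L_t\setminus L_{t+1}$, everyone except the mover is satisfied. The mover receives $0$ and would receive $1$ at the point of $L_t\cap L_{t+1}$. So $T$ is a trap. A unilateral deviation from $(\star,\dots,\star)$ leaves $n-1\ge2$ entries equal to $\star$, and hence lies outside $\widehat T$. So $(\star,\dots,\star)$ is a strict equilibrium.

(ii) We claim that each $i$-line meeting $T$ contains exactly one profile $\mathbf a\in T$ with $\mu(\mathbf a)\ne i$. For $i\ge4$ this is clear. Rotating the first three coordinates, along with the subscripts of their actions, takes $L_t$ to $L_{t+2}$. So it suffices to treat $i=2$.

The profiles of $T$ with mover other than $2$ form the two sets
$$(L_2\cup L_3)\setminus\{(0,1,1)\}\qquad\text{and}\qquad(L_5\cup L_6)\setminus\{(1,0,0)\}.$$
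The second coordinate is constant on each. Their projections onto $(a^1,a^3)$ are
$$\{a^1=0\text{ or }a^3=0\}\setminus\{(0,1)\}\qquad\text{and}\qquad\{a^1=1\text{ or }a^3=1\}\setminus\{(1,0)\}.$$
These are disjoint. The first contains the projection $(1,0)$ of $L_1$, and the second contains the projection $(0,1)$ of $L_4$. The claim follows.

On each $i$-line meeting $T$, let $f$ be the action of $i$ in the profile given by the claim. Then $U(\mathbf a)=\{\mu(\mathbf a)\}$, so (T2) holds. Condition (T3) follows from (4).

For (T1), suppose that an $i$-line $\ell$ contains $\mathbf a\in T$ and that $\sigma\ell$ contains $\mathbf a'\in T$. The ownership argument of part (i) applies to every $p\ne i$, so $\sigma$ moves at most three players. By hypothesis, $\sigma$ is the identity. $\diamond$

The last construction shows why Definition 3 requires $k\ge4$.

**Proposition 16.** *Suppose $G$ contains no transposition and preserves a partition into one or more blocks of size three. Then $G$ has a generic counterexample.*

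**Proof.** Let $B=\{1,2,3\}$ be a block. The actions are $u$, $w$, $\star$, and a distinct label for each player outside $B$. Let $T$ consist of the profiles in which both $u$ and $w$ occur in $B$, and every other player plays its own label. Condition (T3) is clear.

On lines meeting $T$, let $f$ give each player outside $B$ its own label. On such a line, a player $i\in B$ sees at least one of $u,w$ among the other two players of $B$. If only one of these actions occurs there, let $f$ be the missing one. If both occur, let $f=a^{i+1}$, with indices modulo $3$.

At a profile of $T$, a player who is the only one using $u$, or the only one using $w$, agrees with $f$. If a player of $B$ uses a third action, that player disagrees with $f$. Otherwise two players of $B$ share an action, and exactly one of them differs from its cyclic successor. In either case $U(\mathbf a)$ is a single player of $B$, and the other two players of $B$ use $u$ and $w$. This gives (T2).

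For (T1), suppose that an $i$-line $\ell$ and its image $\sigma\ell$ both meet $T$. If $i\notin B$, then the other two players in its block use their own labels. Their images under $\sigma$ use neither $u$ nor $w$, so $\sigma(i)\notin B$. Those images therefore also use their own labels. Thus $\sigma$ fixes both players, and hence fixes $i$, so $f(\sigma\ell)=f(\ell)$.

If $i\in B$, the same argument applied to $\sigma^{-1}$ gives $\sigma(i)\in B$. Then $\sigma$ preserves $B$, and it fixes all other players because their labels are distinct. As $\sigma$ is not a transposition, it is a rotation of $B$. The rule $f$ is invariant under rotations. $\diamond$

## 5. Necessary Conditions

It remains to show that the constructions of Section 4 cover every group excluded by Theorem 4. We use two elementary facts about permutation groups. They are of a classical kind, going back to Jordan (see Dixon and Mortimer, 1996, Section 3.3), and we include proofs.

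Let $G$ be transitive. Say that a $G$-invariant partition *carries* a permutation group $X$ if some subgroup of $G$ acts as $X$ on one block $B$ and fixes every player outside $B$. It carries $X$ *exactly* if, in addition, every element of $G$ that preserves $B$ acts on $B$ as an element of $X$. The partition into singletons carries the trivial group exactly.

**Lemma 17.** *Let $G$ be transitive. If an invariant partition carries $X$ and has a swap, then a coarser invariant partition carries $X\wr S_k$ for some $k\ge2$. If $X$ is carried exactly, then so is $X\wr S_k$.*

**Proof.** Call two blocks equivalent if they are equal or exchanged by a swap. Suppose $B,B',B''$ are distinct, $s$ swaps $B$ with $B'$, and $t$ swaps $B'$ with $B''$. Then $sts$ swaps $B$ with $B''$, so this is an equivalence relation. It is $G$-invariant, and by transitivity its classes have a common size $k\ge2$. The unions of the classes form a coarser invariant partition.

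Let $B_1,\dots,B_k$ be the class of the block $B_1$ on which $X$ acts. Let $s_1$ be the identity, and for $j\ge2$ let $s_j$ swap $B_1$ with $B_j$. Identify $(p,j)\in B_1\times[k]$ with the player $s_j(p)$. Then $s_j$ exchanges $(p,1)$ and $(p,j)$ for all $p$ and fixes everyone else. So $X$ and the $s_j$ generate $X\wr S_k$.

If $X$ is carried exactly, then by transitivity the stabilizer of each old block induces on it a group of order $|X|$. The group induced on $B_1\cup\dots\cup B_k$ by its stabilizer thus has order at most $|X|^k k!$. Hence it equals $X\wr S_k$. $\diamond$

**Lemma 18.** *If $G$ is transitive and contains a $3$-cycle, then some invariant partition with blocks of size $k\ge3$ carries $A_k$.*

**Proof.** Let $D$ be a maximal set with $|D|\ge3$ and $\mathrm{Alt}(D)\le G$. Suppose $G$ contains a $3$-cycle $\gamma=(d\ p\ q)$ with $d\in D$ and $p\notin D$. Then $G$ contains a $3$-cycle through $p$ and two points of $D$. If $q\in D$, take $\gamma$ itself. Otherwise take one from $\gamma\,\mathrm{Alt}(D)\gamma^{-1}=\mathrm{Alt}((D\setminus\{d\})\cup\{p\})$.

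This cycle and $\mathrm{Alt}(D)$ generate a transitive group of even permutations of $D\cup\{p\}$, in which the stabilizer of $p$ contains $\mathrm{Alt}(D)$. Comparing orders, this group is $\mathrm{Alt}(D\cup\{p\})$, contrary to maximality.

So no such $\gamma$ exists. Since $\mathrm{Alt}(\sigma D)\le G$ for all $\sigma\in G$, each set $\sigma D$ is equal to $D$ or disjoint from it. These sets form the required partition. $\diamond$

**Proposition 19.** *Let $G\le S_n$ be transitive, with $n\ge2$.*

*(i) If $G$ is not a tree group, then it has a strict counterexample.*

*(ii) If $G$ is not a tree group and contains no alternating tree group on $[n]$, then it has a generic counterexample.*

**Proof.** Suppose first that $G$ contains a transposition. Starting from the partition into singletons, apply Lemma 17 as long as there is a swap. It applies at least once, so the final partition has blocks of size at least two. This partition has no swap and carries a tree group exactly. If it has one block, then $G$ is a tree group. Otherwise Proposition 14 gives a generic counterexample. This proves both parts when $G$ contains a transposition.

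Now suppose $G$ contains no transposition. Transitivity forces $n\ge3$, and Proposition 15(i) proves (i). If $G$ contains no $3$-cycle, Proposition 15(ii) proves (ii).

If $G$ contains a $3$-cycle, take the partition of Lemma 18. When $k=3$, Proposition 16 applies. When $k\ge4$, apply Lemma 17 to this partition as long as there is a swap. The final partition has no swap and carries an alternating tree group. By the hypothesis of (ii), it has more than one block, so Proposition 14 applies. $\diamond$

**Proof of Theorem 4.** A $G$-symmetric game is $H$-symmetric for every $H\le G$, and equilibria of generic games are strict. So sufficiency in all three parts follows from Theorems 6 and 10.

For necessity, Proposition 19 covers transitive groups. Let $G$ be intransitive. If $G$ preserves a set of size between $2$ and $n-2$, Proposition 13(i) gives a generic counterexample. If $n=3$ and $G$ is trivial, Proposition 15(ii) gives one. A generic counterexample serves for all three parts.

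In the remaining case, every orbit has size $1$ or $n-1$, and $G$ is not trivial unless $n=2$. So $G$ fixes a player and acts as a transitive group $G'$ on the others. Proposition 13(ii) gives a counterexample for (a). If $n=2$, the conditions in (b) and (c) hold, and there is nothing more to prove.

Let $n\ge3$. If the condition in (b) fails, Proposition 19 gives a strict counterexample for $G'$. If the condition in (c) fails, it gives a generic one. Add the fixed player to this game, with a strictly dominant action and no effect on the rewards of the others. The result is a counterexample of the same kind for $G$.

Every game constructed has rewards in $\{0,1\}$ and at most $n+4$ actions per player. $\diamond$

*Remark.* In parts (a) and (b), the bound $n+4$ is optimal up to an additive constant. Take $G=A_n$ with $n\ge3$, and suppose there are at most $n-2$ actions. For every $i$ and $\mathbf a$, two players other than $i$ use the same action, so an odd permutation fixes both $i$ and $\mathbf a$. Every $A_n$-symmetric game of this size is therefore $S_n$-symmetric, and cannot be a counterexample.

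Recall that a transitive group is *primitive* if it preserves no nontrivial partition. Every transitive group on a prime number of players is primitive.

**Corollary 20.** *(i) Among primitive groups, only $S_n$ satisfies the condition of Theorem 4(a) or 4(b). The condition of 4(c) is satisfied exactly by $S_n$ and, for $n\ge4$, by $A_n$.*

*(ii) The rotation group of a ring of $n\ge3$ players has a generic counterexample. So does the dihedral group of a ring of $n\ge5$ players.*

**Proof.** (i) A tree group with $d\ge2$ is imprimitive. A primitive group containing an alternating tree group has $n\ge4$ and contains a $3$-cycle, so it contains $A_n$ by Lemma 18. Now apply Proposition 19 and Theorems 6 and 10.

(ii) For $n=3$, use Proposition 16. The other groups contain neither transpositions nor $3$-cycles, so Proposition 15(ii) applies. $\diamond$

## 6. Implications for Stochastic Games and Learning

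Consider a finite discounted stochastic game with stage costs $c^i$ and transition kernel $P$. Call it *$G$-symmetric* if players in the same orbit have the same controls and discount factor, and
$$c^{\sigma(i)}(x,\sigma\mathbf u)=c^i(x,\mathbf u),\qquad P(\cdot\mid x,\sigma\mathbf u)=P(\cdot\mid x,\mathbf u)$$
for all $\sigma\in G$, players $i$, states $x$ and joint controls $\mathbf u$.

Its *policy game* is the normal-form game whose actions are the deterministic stationary policies. A player receives $1$ if its policy is optimal from every state against the policies of the others, and $0$ otherwise. Such an optimal policy always exists. Hence best responses in the policy game are the optimal policies, and its equilibria are the deterministic Markov perfect equilibria.

**Corollary 21.** *The equivalences (a)–(c) of Theorem 4 hold for finite discounted stochastic games, when "equilibrium", "strict", "generic" and "GenWAG" refer to the policy game.*

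**Proof.** Permuting a joint policy by $\sigma\in G$ preserves the law of the state process and permutes the discounted costs. So the policy game is $G$-symmetric, and sufficiency follows. For necessity, regard a normal-form counterexample as a one-state game with costs $-r^i$ and a common discount factor. Its policy game has the same best responses as the original game. $\diamond$

In the *satisficing Markov chain*, satisfied players keep their actions, while unsatisfied players draw new actions uniformly and independently. Yongacoglu et al. (2024b, Section 4) prove that this chain converges almost surely to an equilibrium from every initial profile if and only if the game is a GenWAG. For each of its three classes of games, Theorem 4 therefore lists exactly the groups that guarantee this convergence. The players need not know the group or their place in the hierarchy, since symmetry enters only through the existence of paths.

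## 7. Conclusion

We have identified the groups of player permutations under which the existence of a pure equilibrium implies its reachability by satisficing paths. With arbitrary ties, the group must be that of a full hierarchy of interchangeable teams. A strict equilibrium allows one exceptional player. Unique best responses further allow the innermost teams to have only alternating symmetry, provided they have at least four members. The classification for a fixed number of actions, and for symmetries that also relabel actions, remains open.
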